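# A $T^{15/8}$ Penalty Threshold for Annealing a Time-Expanded Flow QUBO

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the penalty coefficient $\rho$ of a time-expanded flow QUBO must be for its annealing gap to be inverse-polynomial. We answer this for relay instances, in which one unit of flow crosses one link and then waits until the horizon $T$, with unusable edges removed. A penalty of order $T$ makes this QUBO exact. We prove that, up to polynomial factors, its annealing gap is $\exp(-\Theta((T^{15/8}/\rho)^{8/7}))$. The linear penalty therefore gives a gap $e^{-\Theta(T)}$, although only one feasible flow exists. The gap is inverse-polynomial if and only if $\rho=\Omega(T^{15/8}/\log^{7/8}T)$, and it is $\Omega(1/T)$ for $\rho=T^2$. The exponent $15/8$ is the magnetic scaling exponent of the planar Ising model. The bounds also hold when the coefficients are rescaled to a fixed range.

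**Keywords:** Time-expanded graphs; quadratic unconstrained binary optimization; penalty coefficient; quantum annealing; spectral gap; Ising critical exponents

## 1 Introduction

A constrained problem is usually turned into a quadratic unconstrained binary optimization (QUBO) problem by adding its squared constraint residuals, multiplied by a coefficient $\rho$, to its cost. The penalty is *exact* if every minimiser is feasible. Among exact penalties a small one is normally preferred, since a large one uses up the coefficient range of an annealer.

Nikolidaki [1] follows this principle for multi-commodity flow on time-expanded graphs. For horizon $T$, total demand $R$ and largest cost $w_{\max}$, the coefficient $w_{\max}(T-1)R+1$ is shown to be exact. It improves on the standard choice by at least the number of links per slot. The same paper proves that the annealing gap is positive when the optimum is unique, and asks how the gap depends on $T$ at fixed $\rho$. We ask a different question: *how large must the penalty be for the gap to be inverse-polynomial?*

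**Why exactness is not enough.** Consider a packet that crosses one link and is then stored at its destination. Deleting the packet violates conservation at both ends of its route, but saves all of its cost. An exact penalty makes this trade unprofitable at the end of the anneal.

Earlier in the anneal, quantum fluctuations reduce both sides of the trade, at different rates. At distance $\delta$ from the critical point of the conservation constraints, a violation costs about $\rho\delta$, while the saving is about $T\delta^{1/8}$. The empty route therefore wins when $\delta$ is below about $(T/\rho)^{8/7}$. Tunnelling between the empty and the occupied route has amplitude $e^{-\Theta(T\delta)}$. This paper proves the bounds that this heuristic suggests.

**Summary of results.** Theorem 1 determines the logarithm of the gap of these instances, up to a constant factor and an additive $O(\log T)$, for every penalty at least that of [1]. Corollary 1 locates the threshold for an inverse-polynomial gap at $T^{15/8}/\log^{7/8}T$, up to a constant factor. It also shows that replacing the standard penalty by the smaller one can reduce the gap from $\Omega(1/T)$ to $e^{-\Theta(T)}$. Edges that no feasible flow can use are removed from the QUBO. Appendix A shows that giving them a very large cost has the same effect.

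**Techniques.** The Hamiltonian is an Ising chain with pinned ends in a weak opposing field, and it is not of free-fermion form. For the lower bound, correlation inequalities compare it with chains that are. For the upper bound, we split the field into a bounded number of pieces, each too weak to close the gap. We then glue their ground states into an approximate eigenvector of the full Hamiltonian. Its energy separates continuously from the ground energy, which forces two eigenvalues to come exponentially close.

**Related work.** The effect of the penalty on the gap has been studied numerically on small instances [3, 4]. Yang [5] proves an $O(1/\rho)$ upper bound for rescaled one-hot encodings, and finds numerically that the best penalty is close to the smallest exact one. Amin and Choi [6] attribute small gaps to first-order crossings. That a larger penalty can remove such crossings was observed for independent set, numerically by Choi [7] and perturbatively by Dickson and Amin [8].

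The closest work is that of Pelissetto, Rossini and Vicari [9]. They find numerically, at two fixed transverse fields, that a pinned Ising chain in an opposing field has an exponentially small gap. The field scale $T^{-15/8}$ is the one predicted by the scaling theory of fluids between plates [10]. We prove bounds that are uniform up to the critical point. To our knowledge, no matching bounds on the penalty needed for an inverse-polynomial gap were known for a flow QUBO.

Our comparison lemma combines the Ding–Song–Sun inequality [11] with an argument of Simon [12]. Our gluing lemma uses the Gaussian filter of Hastings [13] and the principle that local perturbations of gapped systems act locally [14]. Yin and Lucas [15] derive long lifetimes of false vacua from a gap by another method.

**Organization.** Section 2 states the results that we use. Section 3 defines the instances and states the main theorem. Section 4 compares gaps, and Section 5 estimates the cost term. Sections 6 and 7 prove the lower and upper bounds. Section 8 concludes. Appendix A treats the unusable edges, and Appendix B lists the notation.

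## 2 Background

This section collects the standard facts on which the proofs rest. We write $X_i,Y_i,Z_i$ for the Pauli operators. For a Hamiltonian $H$, the two lowest eigenvalues are $E_0(H)\le E_1(H)$, and their difference is $\operatorname{gap}(H)$.

### 2.1 The Adiabatic Hamiltonian

For a QUBO objective $H_p$, regarded as a diagonal operator, put
$$H(s)=-(1-s)\sum_iX_i+sH_p,\qquad \Delta_{\min}=\min_{0\le s\le1}\operatorname{gap}(H(s)).$$
Taking $s=0$ shows that $\Delta_{\min}\le2$. Adiabatic evolution finds the minimiser in time polynomial in the number of qubits, $\|H_p\|$ and $1/\Delta_{\min}$ [2].

### 2.2 Correlation Inequalities

A *ferromagnet* is a Hamiltonian
$$H_b=-\sum_{i<j}J_{ij}Z_iZ_j-g\sum_iX_i-\sum_ib_iZ_i,\qquad J_{ij}\ge0,\quad g>0,\quad b_i\in\mathbb R.$$
Its ground state $\psi$ is unique and positive, and $\langle\cdot\rangle$ denotes expectation in $\psi$. For real functions $f,f'$ of the spins and $t\ge0$, let
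$$\mathcal C_t(f,f')=\langle f\psi,e^{-t(H_b-E_0)}f'\psi\rangle-\langle f\rangle\langle f'\rangle .$$
By the Trotter formula, these quantities are limits of the corresponding quantities of classical Ising ferromagnets, whose coupling in the time direction decreases with $g$. The classical inequalities therefore give the following.

- **Griffiths** [16]. Let $b\ge0$. Then $\langle Z_i\rangle$ and $\langle Z_iZ_j\rangle$ are non-negative, non-decreasing in $J$ and $b$, and non-increasing in $g$. For $b'\ge0$ and $\beta>0$, the function $\lambda\mapsto\operatorname{Tr}e^{-\beta H_{b+\lambda b'}}$ has non-negative Taylor coefficients.
- **FKG** [16]. For every $b$, we have $\mathcal C_t(f,f')\ge0$ if $f$ and $f'$ are increasing.
- **GHS** [17]. On $b\ge0$, the covariance $\mathcal C_t(Z_i,Z_j)$ is non-increasing in $b$.
- **Ding–Song–Sun** [11, Corollary 1.3]. Over all real $b$, the covariance $\mathcal C_t(Z_i,Z_j)$ is largest at $b=0$.

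### 2.3 Free Chains

Let $N$ be the $n\times n$ shift matrix, with ones just below the diagonal.

**Proposition 1 (Free-fermion solution [18, 19]).** *Let $F=-J\sum_{i<n}Z_iZ_{i+1}-\sum_{i\le n}\Gamma_iX_i$, and let $\sigma_1,\dots,\sigma_n$ be the singular values of $A=\operatorname{diag}(\Gamma)-JN$. The eigenvalues of $F$ are $E_0(F)+2\sum_{k\in I}\sigma_k$ for $I\subseteq\{1,\dots,n\}$.*

*If all $\Gamma_i>0$, the eigenvector labelled $I$ has $\prod_iX_i=(-1)^{|I|}$. In the ground state, $\langle\prod_{i\in P}X_i\rangle=\det U_{P,P}$ for every set $P$ of sites, where $U=A(A^\top A)^{-1/2}$.*

A *pinned chain* has $n$ bonds of strength one, transverse field $g$, and both end spins frozen. Kramers–Wannier duality sends its $j$-th bond operator to $X_j$, and identifies the chain with $F$ for $J=g$ and $\Gamma_i=1$. Equal end spins correspond to the sector $\prod_iX_i=1$, and opposite end spins to the sector $\prod_iX_i=-1$. Here $A=I-gN$, so every $\sigma_k$ is at least $1-g$.

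### 2.4 Locality

Call $H$ a *local chain* if it acts on $n$ qubits in a line, with one term of norm at most $3$ for each site and each bond.

**Proposition 2 (Lieb–Robinson bound and clustering [20–22]).** *There are absolute constants $c,C>0$ such that every local chain $H$ has the following properties.*

1. *Let $O$ be a one-site operator of norm at most $1$. Let $H'$ consist of the terms of $H$ inside an interval containing all sites within distance $d$ of that site. Then $\|e^{itH}Oe^{-itH}-e^{itH'}Oe^{-itH'}\|\le Ce^{-cd}$ for $|t|\le cd$.*
2. *Let $\operatorname{gap}(H)\ge\gamma$ with $0<\gamma\le1$. If $O,O'$ have norm at most $1$ and supports at distance $d$, then in the ground state $|\langle OO'\rangle-\langle O\rangle\langle O'\rangle|\le Cn^2e^{-c\gamma d}$.*

## 3 Problem Formulation

This section defines the instances, writes their QUBO as an Ising chain, and states the main result. Fix an integer $w\ge1$. From now on, $c$ and $C$ denote positive constants that depend only on $w$ and may change between lines. The horizon $T$ is sufficiently large in terms of $w$, and $L=T-1$.

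### 3.1 The Relay Instance

A time-expanded graph has a copy $v_t$ of each node $v$ for $t=0,\dots,T-1$. Uncapacitated *holding edges* join $v_t$ to $v_{t+1}$. A link $(u,v)$ that is active in slot $t$ gives a *transmission edge* $(u_t,v_{t+1})$.

**Definition 1 (Relay instance).** There are two nodes $u,v$ and one link $(u,v)$ of capacity $1$, active only in slot $0$. One unit must travel from $u_0$ to $v_{T-1}$. Its only route consists of $e_1=(u_0,v_1)$ and $e_i=(v_{i-1},v_i)$ for $2\le i\le L$. The edge $e_i$ has an arbitrary cost $w_i\in\{1,\dots,w\}$.

The other $T$ edges lie on no source–sink path. We call them *dead* and fix their flow to zero. The encoding of [1] then has a flow bit $x_i$ for each $e_i$, a slack bit $z$ for the link, and the objective
$$H_p=\sum_{i=1}^Lw_ix_i+\rho\Bigl[(x_1+z-1)^2+(x_1-1)^2+\sum_{i=1}^{L-1}(x_{i+1}-x_i)^2+(1-x_L)^2\Bigr].$$
The penalty proposed in [1] is $\rho_0=wL+1$. We assume $\rho\ge\rho_0$ throughout.

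### 3.2 Ising Form

Put $Z_i=2x_i-1$ and $Z_0=1-2z$. For $S\subseteq\{1,\dots,L\}$, define
$$G=-\sum_{i=0}^{L-1}Z_iZ_{i+1}-Z_1-Z_L-g\sum_{i=0}^LX_i+\text{const},\qquad V_S=\frac1\rho\sum_{i\in S}w_iZ_i .$$
The constant is chosen so that $E_0(G)=0$. Write $V=V_{\{1,\dots,L\}}$, and note that $\|V\|<1$.

With $g=2(1-s)/(s\rho)$, substitution gives $H(s)=\frac{s\rho}2(G+V)$ up to an additive constant. Hence
$$\Delta_{\min}=\inf_{g>0}\frac{\operatorname{gap}(G+V)}{g+2/\rho}.\tag{1}$$
We use the notation
$$\delta=1-g,\qquad\delta_*=(L/\rho)^{8/7},\qquad\kappa=(T^{15/8}/\rho)^{8/7}.$$
Then $\delta_*<1$ and $c\kappa\le L\delta_*\le\kappa$.

### 3.3 The Penalty Threshold

**Theorem 1 (Annealing gap as a function of the penalty).** *For every relay instance and every $\rho\ge\rho_0$,*
$$T^{-C}e^{-C\kappa}\le\Delta_{\min}\le T^{C}e^{-c\kappa}.$$
*If $\rho\ge CT^{15/8}\log^{1/8}T$, then $\Delta_{\min}\ge c/T$.*

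The lower bounds are proved in Section 6 and the upper bound in Section 7.

**Corollary 1 (Threshold).**

1. *For $\rho=\rho_0$, we have $\Delta_{\min}=e^{-\Theta(T)}$.*
2. *For $\rho=T^a$ with fixed $1<a<15/8$, we have $\Delta_{\min}=\exp(-\Theta(T^{(15-8a)/7}))$.*
3. *We have $\Delta_{\min}\ge T^{-O(1)}$ if and only if $\rho=\Omega(T^{15/8}/\log^{7/8}T)$.*
4. *There are instances on which, after dead edges are removed, the standard penalty quoted in [1] gives a gap $\Omega(1/T)$ and $\rho_0$ gives a gap $e^{-\Theta(T)}$.*

*Proof.* Items 1 and 2 follow by substitution. The condition in item 3 is equivalent to $\kappa=O(\log T)$. For item 4, the standard penalty for one commodity and unit capacities is $1+TN_Lw$, where $N_L$ is the largest number of links in a slot. Add $T$ links between new nodes in slot $0$. All new edges are dead and $\rho_0$ is unchanged, while the standard penalty now exceeds $T^2$. ∎

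**Remark 1 (Rescaling).** Dividing $H_p$ by $\rho$ makes its coefficients bounded and changes the denominator in (1) to $g+2$. The proofs below then apply with different constants. The benefit of the larger penalty is thus not due to a larger energy scale.

## 4 Gap Comparison

This section bounds the gaps of $G$ and $G+V$ by those of free chains.

**Lemma 1 (Comparison).** *For a ferromagnet, $\operatorname{gap}(H_b)\ge\operatorname{gap}(H_0)$ for every real $b$. If $b'\ge b\ge0$, then $\operatorname{gap}(H_{b'})\ge\operatorname{gap}(H_b)$.*

*Proof.* Let $M=\sum_iZ_i$, and let $f=\psi_1/\psi$, where $\psi_1$ is a real normalised first excited state. For large $a$, both $aM+f$ and $aM-f$ are increasing. FKG gives
$$a^2\,\mathcal C_t(M,M)\ge\mathcal C_t(f,f)=e^{-t\operatorname{gap}(H_b)}.$$
The spectral theorem gives $\mathcal C_t(M,M)\le\|M\|^2e^{-t\operatorname{gap}(H_b)}$. The gap is therefore the exponential decay rate of $\mathcal C_t(M,M)$. The two claims now follow from Ding–Song–Sun and GHS, respectively. ∎

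**Lemma 2 (Three gap bounds).** *Let $g>0$.*

1. *Both $G$ and $G+V$ have gap at least $\frac2T\min\{g,g^T\}$.*
2. *If $g<1$, then $\operatorname{gap}(G)\ge2\delta$.*
3. *If $g\le1/8$, then $\operatorname{gap}(G+V)\ge1$.*

*Proof.* (1) By Lemma 1 we may delete all longitudinal fields. This leaves a free chain of $T$ spins with $A=gI-N$. Its gap is $2/\|A^{-1}\|$, and $\|A^{-1}\|\le\sum_{k=1}^Tg^{-k}$.

(2) By Lemma 1 we may delete the term $-Z_1$. Replace $-Z_L$ by a bond to a new spin with no transverse field. This doubles every multiplicity and gives a free chain with $A=\operatorname{diag}(g,\dots,g,0)-N$. The last column of $A$ vanishes, which accounts for the doubling. On the other coordinates $N$ is an isometry, so the remaining singular values are at least $1-g$.

(3) Delete $V$ and $-g(X_0+X_1)$ for the moment. Then $Z_0$ and $Z_1$ are conserved, and each sector is a pinned chain. Measure energies from the lowest level of the sector $Z_0=Z_1=1$. By Section 2.3, the other levels of that sector are at least $4(1-g)$, and the levels with $Z_1=-1$ are at least $2+2(1-g)$.

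Restoring $V$ moves each level by less than $1$. The sector $Z_0=-1$, $Z_1=1$ remains a copy of the first sector, shifted up by $2$. The gap is thus at least $2-4g$. Restoring $-g(X_0+X_1)$ reduces it by at most $4g$. ∎

## 5 The Size of the Cost Term

This section shows that near $g=1$ the cost term is much weaker than its norm suggests. From here on, $\psi$ and $\langle\cdot\rangle$ refer to the ground state of $G$, and $v_S=\|V_S\psi\|$.

### 5.1 Magnetisation

Let $m_r(g)$ be the ground-state expectation of the central spin of a pinned chain with $2r$ bonds and both end spins equal to $+1$. Its limit in $r$ is the spontaneous magnetisation computed by Pfeuty [19]. We need a bound at finite $r$.

**Lemma 3 (Magnetisation of a pinned chain).** *For all $g>0$ and $r\ge1$,*
$$m_r(g)\le C\max\{\delta,\ r^{-1}\log(r+1)\}^{1/8}.$$
*If $g<1$, then $m_r(g)\ge\delta^{1/8}$.*

*Proof.* Let $g<1$, and let $P$ be the left half of the bonds. The central spin is the product of the bond operators in $P$. Proposition 1 therefore gives $m_r=\det U_{P,P}$, with $A=I-gN$. Since $U$ is orthogonal,
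$$m_r^2=\det(I-F_rF_r^\top),\qquad F_r=U_{P,P^c}.$$
We index the rows and columns of $F_r$ by distance from the centre, and pad with zeros.

Write $A^\top A=(1+g^2)I-2gB$. The matrix $B$ is symmetric and tridiagonal, has norm at most $1$, and is Toeplitz except for one corner entry. The generating function of the Legendre polynomials $p_k$ gives
$$U=\sum_{k\ge0}g^kA\,p_k(B),\qquad\|A\,p_k(B)\|\le2 .$$
An entry of the $k$-th term between $P$ and $P^c$ is a sum over walks of at most $k+1$ steps that cross the centre. For $k\le r-2$, these walks do not reach the ends, so they contribute equally to $F_r$ and $F_{r+1}$. Hence $\|F_{r+1}-F_r\|\le4g^{r-1}/\delta$.

The determinants of two $n\times n$ contractions differ by at most $n$ times their distance in norm. It follows that
$$|m_{r+1}^2-m_r^2|\le8(r+1)g^{r-1}/\delta .\tag{2}$$
The same estimates show that $F_r$ converges in trace norm to the corresponding block of the doubly infinite Toeplitz matrix with symbol $\varphi(z)=((1-gz)/(1-g/z))^{1/2}$. Write $\mathsf T(\varphi)$ for the Toeplitz operator on a half-line, and $(\log\varphi)_k$ for the Fourier coefficients of $\log\varphi$. The Szegő–Widom formula [23] gives
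$$\lim_{r\to\infty}m_r^2=\det\bigl(\mathsf T(\varphi)\mathsf T(\varphi^{-1})\bigr)=\exp\sum_{k\ge1}k(\log\varphi)_k(\log\varphi)_{-k}=(1-g^2)^{1/4}.$$
By Griffiths, $m_r$ is non-increasing in $r$. This proves the lower bound.

Summing (2) from $r$ onwards gives
$$m_r^2\le(2\delta)^{1/4}+8(r+2)\delta^{-3}g^{r-1}.$$
The upper bound is trivial for bounded $r$, so let $r$ be large. If $\delta\ge5r^{-1}\log r$, the last term is at most $C/r\le C\delta^{1/4}$. For all larger $g$, including $g\ge1$, Griffiths gives $m_r(g)\le m_r(1-5r^{-1}\log r)$. ∎

**Lemma 4 (Moments of the cost term).** *Let $g>0$ and $\varepsilon=\max\{\delta,L^{-1}\log L\}$. There is a constant $C_1$ such that, for every $S$,*
$$v_S\le C_1\,\varepsilon^{1/8}\,\delta_*^{7/8}\,(|S|/L)^{7/8}.$$
*If $g<1$, then $\langle Z_i\rangle\ge\delta^{1/8}$ for $1\le i\le L$.*

*Proof.* Regard $-Z_L$ as a bond to a frozen spin at $L+1$. For $i,j\in S$, put
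$$r=\min\{i-1,\ j-1,\ L+1-i,\ L+1-j,\ \lfloor|i-j|/2\rfloor\}.$$
If $r\ge1$, freeze the spins at $i\pm r$ and $j\pm r$ to $+1$. Griffiths and Lemma 3 give
$$\langle Z_iZ_j\rangle\le m_r^2\le C\bigl(\varepsilon L/(r+1)\bigr)^{1/4}.$$
The final bound also holds for $r=0$, because $\varepsilon L\ge1$.

Bound $(r+1)^{-1/4}$ by the sum of the five terms that come from the minimum. Each of them sums over $S\times S$ to at most $C|S|^{7/4}$. Hence $v_S^2\le C\rho^{-2}(\varepsilon L)^{1/4}|S|^{7/4}$. This is the first claim, since $L/\rho=\delta_*^{7/8}$.

For the second claim, delete the bond $Z_0Z_1$. This leaves a pinned chain, which we lengthen until $i$ is its centre. By Griffiths, neither step increases $\langle Z_i\rangle$, so Lemma 3 applies. ∎

### 5.2 Stability of the Gap

The next lemma is a perturbation bound in which $v_S$ takes the place of $\|V_S\|$.

**Lemma 5 (Stability).** *Let $g>0$, $0<\gamma\le\operatorname{gap}(G)$ and $v_S\le\gamma/12$. Then:*

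1. *$\pm V_S\le G/2+2v_S$ as operators;*
2. *$\operatorname{gap}(G+V_S)\ge\gamma/4$;*
3. *$\langle V_S\rangle-4v_S^2/\gamma\le E_0(G+V_S)\le\langle V_S\rangle$;*
4. *the angle between $\psi$ and the ground state of $G+V_S$ is less than $\pi/6$.*

*Proof.* Let $e(\lambda)=E_0(G-\lambda V_S)$. Then $e(0)=0$ and $e'(0)\ge-v_S$. Moreover $e''(\lambda)=-2\int_0^\infty\mathcal C_t(V_S,V_S)\,dt$, where the covariance is that of $G-\lambda V_S$.

For $\lambda\ge0$ all fields are non-negative, so GHS gives $e''(\lambda)\ge e''(0)\ge-2v_S^2/\gamma$. Thus $e(2)\ge-2v_S-4v_S^2/\gamma\ge-4v_S$. The Griffiths statement on Taylor coefficients gives $e(-2)\ge e(2)$ on letting $\beta\to\infty$. Hence $G\mp2V_S\ge-4v_S$, which is (1).

By (1), we have $G+V_S\ge G/2-2v_S$, so $E_1(G+V_S)\ge\gamma/3$. The trial state $\psi$ has energy $\langle V_S\rangle\le\gamma/12$, which proves (2) and the upper bound in (3).

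The energy variance of $\psi$ is at most $v_S^2$, and its mean energy is at least $\gamma/4$ below $E_1(G+V_S)$. Temple's inequality then gives the lower bound in (3). For the same reason, the component of $\psi$ orthogonal to the ground state has norm at most $4v_S/\gamma\le1/3$. This proves (4). ∎

## 6 The Lower Bound

This section combines Lemma 5, used away from the critical point, with Lemma 2, used near it.

*Proof of the lower bounds in Theorem 1.* Put $\delta_1=\max\{(6C_1)^{8/7}\delta_*,\ L^{-1}\log L\}$. Every $g>0$ falls under one of four cases.

- If $g\le1/8$, then $\operatorname{gap}(G+V)\ge1$ by Lemma 2(3).
- If $\delta\ge\delta_1$, then $\|V\psi\|\le\delta/6$ by Lemma 4. Lemmas 2(2) and 5, with $\gamma=2\delta$, give $\operatorname{gap}(G+V)\ge\delta/2\ge1/T$.
- If $1/8<g\le1$ and $\delta<\delta_1$, then $g\ge e^{-3\delta}$. Lemma 2(1) gives $\operatorname{gap}(G+V)\ge2e^{-3T\delta_1}/T$.
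- If $g>1$, then $\operatorname{gap}(G+V)\ge2g/T$ by Lemma 2(1).

Since $\rho\ge2$, equation (1) gives $\Delta_{\min}\ge e^{-3T\delta_1}/(2T)$. The first lower bound follows from $T\delta_1\le C\kappa+2\log T$.

For the second, let $g\le1$ and $\gamma=\frac12\max\{\delta,1/T\}$. By Lemma 2, we have $\gamma\le\operatorname{gap}(G)$; here we use $g^T\ge1/4$ when $\delta\le1/T$. Since $\varepsilon\le C\gamma\log T$, Lemma 4 gives
$$\frac{\|V\psi\|}{\gamma}\le C\,\frac L\rho\,\gamma^{-7/8}\log^{1/8}T\le\frac{CT^{15/8}\log^{1/8}T}{\rho}.$$
This is at most $1/12$ when the constant in the hypothesis on $\rho$ is large enough. Lemma 5 then gives $\operatorname{gap}(G+V)\ge1/(8T)$. The fourth case above covers $g>1$. ∎

## 7 The Upper Bound

This section constructs an approximate eigenvalue that follows the occupied route, and a state of lower energy in which the route is empty.

### 7.1 Gluing Ground States

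The following lemma assumes nothing about the gap of the fully perturbed Hamiltonian. It therefore remains valid beyond a level crossing.

**Lemma 6 (Gluing).** *Let $H$ be a local chain on $n$ qubits. Let $V_1,\dots,V_k$ be sums of Hermitian one-site terms of norm at most $1$, supported on intervals at mutual distance at least $\ell$, where $4\le\ell\le n$. Suppose that $H$ and every $H+V_j$ have gap at least $\gamma\in(0,1]$, and that their ground states $\phi$ and $\phi_j$ satisfy $|\langle\phi,\phi_j\rangle|\ge1/2$. Then*
$$E_*=\sum_{j=1}^kE_0(H+V_j)-(k-1)E_0(H)$$
*is within $C(k)\,n^3e^{-c\gamma\ell}$ of an eigenvalue of $H+\sum_jV_j$.*

*Proof.* Shift $H$ so that $H\phi=0$, and put $E^{(j)}=E_0(H+V_j)$. Let $\eta$ denote a bound of the form $C(k)\,n^2e^{-c\gamma\ell}$, with constants that may change between lines.

*Local filters.* Let $I_j^+$ be the set of sites within distance $\ell/4$ of the $j$-th interval, and let $H_j$ consist of the terms of $H$ inside $I_j^+$. Let $p$ be the centred Gaussian density of variance $\ell/\gamma$, and define
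$$O_j=\int p(t)\,e^{-itE^{(j)}}\,e^{it(H_j+V_j)}e^{-itH_j}\,dt .$$
The $O_j$ are contractions with disjoint supports $I_j^+$.

The unitary $\mathcal U(t)=e^{it(H_j+V_j)}e^{-itH_j}$ solves $\mathcal U'=i\,\mathcal U\,e^{itH_j}V_je^{-itH_j}$. By Proposition 2(1), replacing $H_j$ by $H$ changes it by at most $Cn^2e^{-c\ell}$ for $|t|\le c\ell$. The remaining times have Gaussian weight at most $2e^{-c\gamma\ell}$. Therefore $O_j\phi$ is within $\eta$ of
$$\exp\Bigl(-\frac{\ell}{2\gamma}\bigl(H+V_j-E^{(j)}\bigr)^2\Bigr)\phi .$$
Since $H+V_j$ has gap at least $\gamma$, we obtain
$$\|O_j\phi-\langle\phi_j,\phi\rangle\phi_j\|\le\eta .\tag{3}$$

*Residual.* Put $\Phi=O_1\cdots O_k\phi$ and $R_j=[H,O_j]+(V_j-E^{(j)})O_j$. The operator $R_j$ is supported within distance $1$ of $I_j^+$, so it commutes with $O_i$ for $i\ne j$. Hence
$$\Bigl(H+\sum_jV_j-E_*\Bigr)\Phi=\sum_j\Bigl(\prod_{i\ne j}O_i\Bigr)R_j\phi .$$
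Now $R_j\phi=(H+V_j-E^{(j)})O_j\phi$, which has norm at most $Cn\eta$ by (3). The residual thus has norm at most $Ckn\eta$.

*Norm.* We have $\|\Phi\|^2=\langle\phi,\prod_jO_j^\dagger O_j\,\phi\rangle$. Applying Proposition 2(2) $k-1$ times, and then (3), gives $\|\Phi\|^2\ge4^{-k}-\eta$. If $\eta\le4^{-k}/2$, the claim follows from the spectral theorem. Otherwise it is trivial, since $|E_*|$ and $\|H+\sum_jV_j\|$ are at most $Cn$. ∎

### 7.2 The Empty Route

**Lemma 7 (Energy of the empty route).** *Let $0<g<1$, and let $\ell$ be an integer with $4\pi/\delta\le\ell\le L/5$. Put $S'=\{1,\dots,\ell\}\cup\{L-\ell,\dots,L\}$. If $v_{S'}\le\delta/6$, then*
$$E_0(G+V)\le8\delta-\tfrac12\,\delta^{1/8}\delta_*^{7/8}.$$

*Proof.* The operators $\mu_j=X_0\cdots X_{j-1}Z_j$ and $\nu_j=X_0\cdots X_{j-1}Y_j$ are mutually anticommuting Hermitian involutions. For a real unit vector $u$, the operator $\mu(u)=\sum_ju_j\mu_j$ is therefore unitary.

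Let $G'=G+Z_1+Z_L$. Direct computation gives $[G',\mu_j]=2i(g\nu_j-\nu_{j-1})$ for $1\le j\le L$. If $u$ is a normalised half sine wave on $\ell$ consecutive sites, then
$$\|[G',\mu(u)]\|=2\Bigl(\sum_j(gu_j-u_{j+1})^2\Bigr)^{1/2}\le2\delta+\frac{2\pi}\ell\le\frac{5\delta}2 .$$
Take such vectors $u$ on $\{2,\dots,\ell+1\}$ and $u'$ on $\{L-\ell,\dots,L-1\}$. Put $\Omega=\mu(u)\mu(u')$ and $\chi=\Omega\psi$.

The operator $\mu_j$ anticommutes with $Z_i$ if $i<j$, and commutes with it otherwise. So $\Omega$ commutes with $Z_1$ and $Z_L$, and
$$\langle\chi,G\chi\rangle=\langle\chi,[G',\Omega]\psi\rangle\le5\delta .$$
Lemma 5(1), with $\gamma=2\delta$, now gives $\langle\chi,V_{S'}\chi\rangle\le3\delta$.

At each of the other sites $1\le i\le L$, of which there are at least $L/2$, the operator $\Omega$ anticommutes with $Z_i$. There $\langle\chi,Z_i\chi\rangle=-\langle Z_i\rangle\le-\delta^{1/8}$ by Lemma 4. These sites contribute at most $-\delta^{1/8}L/(2\rho)$ to the energy of $\chi$. Adding the three contributions proves the claim. ∎

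### 7.3 The Avoided Crossing

*Proof of the upper bound in Theorem 1.* Put $\delta_0=20^{-8/7}\delta_*$. If $\delta_0<L^{-1}\log L$, then $\kappa\le C\log T$, and the bound follows from $\Delta_{\min}\le2$. We therefore assume $\delta_0\ge L^{-1}\log L$, which implies $\rho\le T^2$.

*Splitting the cost.* Fix a constant integer $k\ge3$ with $k^{3/8}\ge240C_1$. For $\delta_0\le\delta<1$ and $|S|\le2L/k$, Lemma 4 gives
$$v_S\le40C_1k^{-7/8}\delta\le\frac{\delta}{6\sqrt k}.\tag{4}$$
Thus Lemma 5 applies to every such $S$, with $\gamma=2\delta$.

Let $\ell=\lfloor L/k^2\rfloor$. Divide $\{1,\dots,L\}$ into intervals $I_1,\dots,I_k$ of length at most $L/k$, separated by $k-1$ intervals of length $\ell$. Let $S_0$ be the union of the separators. Then $S_0$ and each $S_0\cup I_j$ have size at most $2L/k$.

*An approximate eigenvalue.* Apply Lemma 6 with $H=G+V_{S_0}$ and $V_j=V_{I_j}$. By Lemma 5, the gaps are at least $\delta/2$. The ground states all lie within angle $\pi/6$ of $\psi$, so their overlaps are at least $1/2$. Hence, for every $0<g\le1-\delta_0$, the number
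$$E_*(g)=\sum_{j=1}^kE_0(G+V_{S_0\cup I_j})-(k-1)E_0(G+V_{S_0})$$
is within $\zeta:=CT^3e^{-c\delta_0L}$ of the spectrum of $G+V$.

*The two endpoints.* The function $D(g)=E_*(g)-E_0(G+V)$ is continuous on $[0,1-\delta_0]$. At $g=0$, the all-plus configuration is the ground state of every $G+V_S$, because $G$ has gap at least $2$ and $\|V_S\|<1$. The ground energies are then additive in $S$, so $D(0)=0$.

At $g=1-\delta_0$, Lemma 5(3) and (4) give
$$E_*\ge\langle V\rangle-k\cdot\frac{4}{2\delta_0}\cdot\frac{\delta_0^2}{36k}\ge-\delta_0 .$$
Lemma 7 applies at this point, since $\delta_0\ell\ge c\log L$ and $|S'|=2\ell+1\le2L/k$. It gives $E_0(G+V)\le8\delta_0-10\delta_0=-2\delta_0$. Thus $D(1-\delta_0)\ge\delta_0$.

*The crossing.* If $2\zeta\le\delta_0$, there is a $g>0$ with $D(g)=2\zeta$. At this $g$, some eigenvalue of $G+V$ lies between $\zeta$ and $3\zeta$ above the ground energy. By (1), we get $\Delta_{\min}\le3\rho\zeta/2$. If instead $2\zeta>\delta_0$, then $\Delta_{\min}\le2\le4L\zeta$. In both cases $\Delta_{\min}\le CT^5e^{-c\kappa}$. ∎

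**Remark 2 (Scope).** Theorem 1 concerns the gap, and does not exclude a fast non-adiabatic schedule. Relay instances are classically trivial, so their small gap is caused by the encoding. Indeed, subtracting $w_i$ from all costs in slot $i-1$ changes the cost of every feasible flow equally and makes $V=0$. Lemma 2 then gives a gap $\Omega(1/T)$ already for $\rho=2$.

## 8 Conclusions

On relay instances, a penalty of order $T$ makes the QUBO exact, while an inverse-polynomial annealing gap requires a penalty larger by a factor of order $(T/\log T)^{7/8}$. That factor is also sufficient. Between the two scales the gap is a stretched exponential, whose exponent is fixed by the magnetisation exponent $1/8$ of the Ising chain. Two questions are left open.

**Problem 1 (The constant).** For unit costs and $\log T\ll\kappa\ll T$, does $\kappa^{-1}\log(1/\Delta_{\min})$ converge? A non-rigorous calculation with a circular tunnelling droplet suggests the limit $\pi/8$.

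**Problem 2 (Other routes).** What is the threshold for a route with several hops, or when dead edges are kept at bounded cost? In the first case the slack bits obstruct the free-fermion comparison. In the second, a node of degree three creates an antiferromagnetic coupling. Our proofs cover neither case.

## A Keeping the Dead Edges

This appendix transfers Theorem 1 to the QUBO of [1] with no variable removed. Give every dead edge the cost $W$, and let $\Delta^W_{\min}$ be the resulting annealing gap. Every $\rho\ge\rho_0$ is still exact, because it exceeds the cost of the feasible flow.

**Proposition 3 (Expensive dead edges).** *If $W\ge C\rho T$, then $|\Delta^W_{\min}-\Delta_{\min}|\le C\rho T^2/W$.*

*Proof.* The adiabatic Hamiltonian is $H(s)+\mathcal D_W+s\rho\mathcal R$, where
$$\mathcal D_W=\sum_{e\text{ dead}}\bigl(-(1-s)X_e+sWx_e\bigr).$$
The operator $\mathcal R$ is diagonal, has norm at most $C_2T$ for an absolute constant $C_2$, and vanishes when all dead bits are zero. Thus $\pm\mathcal R\le C_2T\sum_{e\text{ dead}}x_e$. With $W_\pm=W\pm C_2\rho T$, the Hamiltonian therefore lies between $H(s)+\mathcal D_{W_-}$ and $H(s)+\mathcal D_{W_+}$.

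One term of $\mathcal D_W$ has gap $(s^2W^2+4(1-s)^2)^{1/2}\ge2-4/W^2$. Since $\Delta_{\min}\le2$, both bounding Hamiltonians have minimum gap within $4/W_-^2$ of $\Delta_{\min}$.

The ground energy of one term is at most $0$, so the ground-state expectation of $sWx_e$ is at most $1$. The derivative of that energy in $W$ therefore lies in $[0,1/W]$. Hence the ground energies of the two bounding Hamiltonians differ by at most $2C_2\rho T^2/W_-$. The min–max principle completes the proof. ∎

Since $\kappa\le CT$, Theorem 1 holds for $\Delta^W_{\min}$ whenever $W\ge\rho\,2^{CT}$. Such a cost can be written with $O(T+\log\rho)$ bits.

## B Summary of Notation

| Symbol | Description |
|---|---|
| $T$, $L$ | Horizon, and route length $T-1$ |
| $\rho$, $\rho_0$ | Penalty, and the exact penalty $wL+1$ of [1] |
| $\kappa$ | Scaling variable $(T^{15/8}/\rho)^{8/7}$ |
| $g$, $\delta$ | Effective transverse field, and $1-g$ |
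| $\delta_*$ | Scale $(L/\rho)^{8/7}$ of the distance from the crossing to $g=1$ |
| $G$, $\psi$ | Constraint and driver terms, and their ground state |
| $V_S$, $v_S$ | Cost term on the sites $S$, and $\lVert V_S\psi\rVert$ |
| $m_r$ | Central magnetisation of a pinned chain with $2r$ bonds |
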